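\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\hat}{\widehat}

\title{Migrant Resettlement by Randomized Exchange:\\ Square-Root Error Dependence under Multiple Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Migrant resettlement can be modeled as maximizing a monotone submodular function over $k$ matroids on $n$ elements, given values with adversarial relative error $\epsilon$. Liu, Gu, Qian, Mu and Tang proved an approximation ratio arbitrarily close to $k+\frac1p+\frac{2\epsilon r}{1-\epsilon}$, where $r$ is the largest size of a feasible set. We improve both terms. For fixed $k$ and $\epsilon\le 1/2$, we obtain the ratio $k/2+o(k)+O_k(\epsilon\sqrt{n\log n})$ in polynomial time. Thus the ratio $k/2+o(k)$, previously known for exact values, survives errors of order almost $n^{-1/2}$, and this exponent is optimal. For every $k$, we also obtain $k+1+\delta+O(\epsilon\sqrt{kn/\delta})$ in time polynomial in $n$, $k$ and $1/\delta$. A hardness result shows that $\sqrt{kn}$ is the right quantity: when the parameters are powers of $n$, the best polynomial-time ratio is $k+\epsilon\min\{r,\sqrt{kn}\}$ up to subpolynomial factors, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the partition matroids that arise in resettlement, square-root dependence is attainable by evaluating feasible solutions only.
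\end{abstract}

\section{Introduction}

Where a migrant is placed has a large effect on whether she finds work. Bansak et al.~\cite{bansak} used this observation to treat resettlement as the selection of migrant-locality pairs that maximize expected employment. G\"olz and Procaccia~\cite{golz} added competition for jobs, which makes the objective submodular. Its values must then be estimated, and are known only up to a factor $1\pm\epsilon$. For $k$ matroid constraints, they showed that the greedy algorithm has ratio $k+1+\frac{4\epsilon r}{1-\epsilon}$, where $r$ is the largest size of a feasible set. Here ratio $\rho$ means that the output has expected value at least $\OPT/\rho$. The main theorem of Liu, Gu, Qian, Mu and Tang~\cite{liu} shows that the evolutionary algorithm GSEMO comes arbitrarily close to
\begin{equation}\label{eq:old}
k+\frac1p+\frac{2\epsilon r}{1-\epsilon}
\end{equation}
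in expected polynomial time, for fixed $k\ge2$ and $p\ge1$.

The leading term of \eqref{eq:old} comes from the local search of Lee, Sviridenko and Vondr\'ak~\cite{lsv}. For exact values, it has since been lowered to $0.819k+O(\sqrt k)$ by Feldman and Ward~\cite{fw} and to $k/2+o(k)$ by Singer and Thiery~\cite{st}. A recent preprint~\cite{settling} identifies $k/4$ as the asymptotic threshold for $k$-set packing and related matroid problems. Its hardness result for $k$-dimensional matching applies to our problem as well.

We know of no published improvement to the order of the error term $\epsilon r$. Even for one matroid, the guarantees of Horel and Singer~\cite{hs} and Aggarwal~\cite{aggarwal} lose an amount proportional to the rank. On the negative side, Horel and Singer showed that polynomially many evaluations give no constant ratio on $n$ elements once $\epsilon\ge n^{-1/2+\Omega(1)}$. The gap is widest in resettlement. There $r$ is typically the number of migrants, and $n$ is larger only by a factor of the number of localities.

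In this paper, we give a Randomized Exchange (RE) framework with two algorithms, RE-Growth and RE-Walk. For $\epsilon\le1/2$ they achieve the following ratios.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Setting & Ratio & Reference\\
\hline
fixed $k,p$ & $k+1/p+\delta+O(\epsilon r)$ & \cite{liu}\\
fixed $k$, $\epsilon=0$ & $k/2+o(k)$ & \cite{st}\\
\hline
fixed $k$ & $k/2+o(k)+O(\epsilon r/\sqrt k)$ & Theorem~\ref{thm:growth}(a)\\
fixed $k$ & $k/2+o(k)+O_k(\epsilon\sqrt{n\log n})$ & Theorem~\ref{thm:growth}(b)\\
any $k$ & $k+1+\delta+O(\epsilon\sqrt{kn/\delta})$ & Theorem~\ref{thm:walk}(a)\\
fixed $k,p$, density at most $m$ & $k+1/p+\delta+O_{k,p,m,\delta}(\epsilon\sqrt n)$ & Theorem~\ref{thm:walk}(b)\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:feasible} gives square-root dependence for partition matroids without evaluating any infeasible set. Theorem~\ref{thm:hard} shows that the term $\epsilon\sqrt{kn}$ is essentially optimal.

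One exchange may change the objective by far less than the error of one evaluation, so we do not test exchanges individually. We estimate the gains of many exchanges at a randomly perturbed solution, where the errors are small on average, and apply a random one of the best. Reaching $k/2$ raises a further difficulty. It requires inserting several elements at once, and there are too many candidate sets to estimate them all. We build these sets one element at a time, and keep only a bounded number of partial sets for each element that might be removed.

Several ingredients come from earlier work. The scale $\epsilon\sqrt n$ is known from learning approximately modular functions~\cite{cdd,fft} and from misspecified linear bandits~\cite{lsw}. Our perturbation is an optimal design in the sense of Kiefer and Wolfowitz~\cite{kw}. Smoothing was used against random noise in~\cite{hassidim}. RE-Growth takes high-gain exchanges and marginals over all past insertions from~\cite{st}. It also uses an exchange lemma and weights on the optimum from~\cite{fw}, the selection rule of random greedy~\cite{bfns}, and the representative sets of Huang and Ward~\cite{hw}. RE-Walk is related to the single-matroid swap process of~\cite{poisson}.

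Our results concern the problem and not GSEMO itself. The algorithms are randomized and need to know $\epsilon$. Except in Theorem~\ref{thm:feasible}, they evaluate infeasible sets, which the model of~\cite{hs,liu} allows but GSEMO does not do. The term $k/2+o(k)$ is below $k$ only for large $k$, and we claim no new ratio at $\epsilon=0$.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:framework} describes the algorithms, and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:conclusion} lists what remains open.

\section{Migrant Resettlement}\label{sec:problem}

Let $V$ be a set of migrants and $L$ a set of localities. An assignment is a subset of $N=V\times L$ that uses each migrant at most once and each locality $l$ at most $\mathrm{cap}_l$ times. These conditions are two partition matroids. As in~\cite{golz,liu}, we study the general form of the problem.

\begin{definition}[Migrant Resettlement]
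Let $N$ be a set of $n$ elements, let $(N,\mathcal F_1),\dots,(N,\mathcal F_k)$ be matroids, and let $f:2^N\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. A set is \emph{feasible} if it belongs to every $\mathcal F_j$. The goal is to maximize $f$ over feasible sets.
\end{definition}

\begin{definition}[$\epsilon$-Approximate Submodularity~\cite{hs}]
An algorithm receives a number $\epsilon\in[0,1)$, independence oracles for the matroids, and an oracle for a function $\hat f$ such that
\[
(1-\epsilon)f(S)\le\hat f(S)\le(1+\epsilon)f(S)\qquad\text{for all }S\subseteq N.
\]
\end{definition}

We assume $k,n\ge2$ and $\OPT>0$, and delete all elements that are infeasible on their own. Fix an optimal set $O$ and an order on it. Write $f(B\mid S)=f(S\cup B)-f(S)$ and $f_{\max}=\max_e f(\{e\})$. For an ordered set $S$, let $S_{<e}$ be the set of its elements that precede $e$. Submodularity gives
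\begin{equation}\label{eq:chain}
f(S')\ge\sum_{e\in S'}f(e\mid S_{<e})\quad\text{for all }S'\subseteq S,\qquad\text{with equality for }S'=S.
\end{equation}

Let $P$ be the intersection of the $k$ matroid independence polytopes. An instance has \emph{density at most $m$} if $(1/m,\dots,1/m)\in P$. For example, resettlement with all capacities equal to $|V|/|L|$ has density at most $|L|$.

We use three standard facts~\cite{schrijver}. Linear functions can be maximized over $P$ in polynomial time. A point of a matroid polytope can be written in polynomial time as a convex combination of independent sets. Finally, for independent sets $A$ and $I$ of one matroid, Brualdi's exchange theorem gives an efficiently computable map $\pi:I\setminus A\to A\cup\{\bot\}$ such that each $A-\pi(e)+e$ is independent and each element of $A$ has at most one preimage. Here $A-\bot=A$.

\section{Randomized Exchange Framework}\label{sec:framework}

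Both algorithms perturb their queries by a random set. Its distribution is usually obtained by scaling the following point.

\begin{definition}[Balanced point]
A point $z\in P$ with positive coordinates is \emph{balanced} if $\sum_e y_e/z_e\le2n$ for all $y\in P$.
\end{definition}

Both also use the following operator, which always produces a feasible set.

\begin{definition}[$y$-exchange]
Let $A$ be feasible and $y\in P$. For each matroid $j$, write $y=\sum_I\lambda_{j,I}\mathbf 1_I$ as a convex combination of its independent sets. Pick each $e\in N$ with probability $y_e/n$, and pick nothing with the remaining probability. If an element $e\notin A$ is picked, add it to $A$. In that case, for each $j$, also draw $I\ni e$ with probability $\lambda_{j,I}/y_e$ and delete $\pi(e)$, where $\pi$ is the map for $I$ and the original $A$ in matroid $j$.
\end{definition}

\subsection{RE-Growth Algorithm}

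Set
\[
c=\max\{16,\lceil k^{1/4}\rceil\},\qquad t=c^2,\qquad T=c^3.
\]
RE-Growth maintains a feasible set $A$ and the set $U$ of all elements ever inserted. The elements of $A$ occupy \emph{slots}, which come in numbered blocks of $t$. A slot may be empty. For a slot $a$, let $A-a$ be $A$ without the element in that slot, if there is one.

Round $i\ge1$ starts with blocks $1,\dots,i$. A slot of block $s$ is \emph{open} if $i<cs$, and \emph{closed} otherwise. At most $ci$ of the $ti$ slots are closed, so at least $ci$ are open. A \emph{proposal} is a pair $(a,B)$ such that $a$ is open, $|B|\le t$, and $(A-a)\cup B$ is feasible.

\begin{algo}[RE-Growth]\label{alg:growth}\leavevmode
\begin{enumerate}
\item Let $B_0$ maximize $\hat f$ over feasible sets of size at most $t$. Put it in block 1 and set $A=U=B_0$.
\item For $i=1,\dots,n$, draw a proposal $(a,B)$ by one of the two rules below. Empty slot $a$, put $B\setminus U$ in block $i+1$, update $A$ accordingly, and set $U\leftarrow U\cup B$.
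\item Return $A$.
\end{enumerate}
\end{algo}

\textbf{Plain Rule.} For each open slot $a$, find the proposal $(a,B)$ with the largest $\hat f(U\cup B)$. Choose uniformly among the $ci$ best of these.

The second rule limits the sets $B$ it considers by the following notion.

\begin{definition}[Representative set~\cite{hw}]\label{def:rep}
Let $Z$ be feasible and let $E\subseteq N\setminus Z$ carry weights $\omega$. A set $E^*\subseteq E$ is \emph{representative} for $(Z,E,\omega)$ if the following holds. Whenever $Z\cup O'$ is feasible, $|O'|\le T$ and $b\in O'\cap E$, there is $e\in E^*\setminus(O'-b)$ such that $\omega(e)\ge\omega(b)$ and $Z\cup(O'-b)+e$ is feasible.
\end{definition}

\textbf{Smoothed Rule.} This rule takes a number $\Lambda>0$, and the whole run uses $\min\{\hat f,\Lambda\}$ in place of $\hat f$. Let $z$ be balanced, and set
\[
q=z/k,\qquad D=2k^{kTt},\qquad \eta=\frac1{Dt},\qquad \theta=\epsilon\Lambda\sqrt{\frac{\ln n}{n}}.
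\]
Let $R$ denote a random set that contains each $e$ independently with probability $q_e$.

In each round, grow one tree for every open slot $a$. A node $h$ of this tree has a set $H_h$ and a score, and $Z_h=(A-a)\cup H_h$ is feasible. The root has the empty set and score 0. For $\ell=0,\dots,t-1$, process level $\ell$ of all trees as follows.
\begin{enumerate}
\item Let $\Gamma_\ell$ denote the random union of the sets $H_h$, where each node $h$ of level $\ell$ is taken independently with probability $\eta$. For every such $h$ and every $e\in N$, let $\hat d(h,e)$ be the average of $\lceil n^2/\epsilon^2\rceil$ independent samples of
\[
\hat f(S+e)-\hat f(S),\qquad\text{where } S=U\cup R\cup\Gamma_\ell\cup H_h.
\]
Put $\omega(h,e)=\hat d(h,e)-\theta/q_e$.
\item Visit the nodes $h$ of level $\ell$ one at a time. An element is \emph{exhausted} if it already labels $D$ edges in this round. An element $e\notin Z_h$ is \emph{eligible} at $h$ if it is not exhausted, $Z_h+e$ is feasible, and $\omega(h,e)\ge\theta/q_e$. Compute a representative set of size at most $k^{kT}$ for $Z_h$, the eligible elements and $\omega(h,\cdot)$. For each $e$ in it, create an edge $(h,e)$ labeled $e$. The new child has the set $H_h+e$, and its score is that of $h$ plus $\omega(h,e)$.
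\end{enumerate}
Each tree has at most $D$ nodes, and a node $h$ of tree $a$ defines the proposal $(a,H_h)$. Let $s_a$ be the largest score in tree $a$, attained at a node with set $B_a$. Choose the proposal of each node with probability $\eta/(ci)$; these probabilities sum to at most $1/c$. With the remaining probability, choose $(a,B_a)$ for a uniformly random $a$ among the $ci$ slots with the largest $s_a$.

To remove the parameter $\Lambda$, run Algorithm~\ref{alg:growth} with $\Lambda=2^j\max_e\hat f(\{e\})$ for $j=0,\dots,\lceil\log_2 2n\rceil$. Also apply $n$ successive $z$-exchanges to the empty set. Among all outputs and all sets visited by these exchanges, return one with the largest value under the original $\hat f$.

\subsection{RE-Walk Algorithm}

RE-Walk takes $\delta\in(0,1]$ and has two versions. Each specifies a point $z\in P$, numbers $\kappa$ and $\sigma$, a polytope $\mathcal Y_A$ for each feasible $A$, and a random move for each $y\in\mathcal Y_A$. The move inserts a set $W$ with probability $y_W/n$.

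\textbf{Version (a).} The point $z$ is balanced, $\kappa=k$, and $\sigma=2\sqrt{kn/\delta}$. The sets $W$ are the singletons, $\mathcal Y_A=P$, and the move is the $y$-exchange.

\textbf{Version (b).} This version is for instances of density at most $m$, and takes an integer $p\ge1$. Set $z_e=1/m$, $\kappa=k-1+1/p$ and $\sigma=(2km/\delta)^p\sqrt n$. There is a variable $y_{W,Y}\ge0$ for all $W\subseteq N\setminus A$ and $Y\subseteq A$ such that $1\le|W|\le2p$, $|Y|\le2kp$, and $(A\setminus Y)\cup W$ is feasible. With $y_W=\sum_Y y_{W,Y}$, the polytope $\mathcal Y_A$ is given by
\[
\sum_{W\ni e}y_W\le1\quad(e\in N),\qquad \sum_{W}\sum_{Y\ni a}y_{W,Y}\le\kappa\quad(a\in A).
\]
The move produces $(A\setminus Y)\cup W$ with probability $y_{W,Y}/n$, and otherwise keeps $A$.

In both versions, set
\[
q=\frac{\delta z}{2k},\qquad \beta=2\epsilon\sigma,\qquad \nu=\frac{(1+\beta)\delta}{2k},\qquad \zeta=\frac{\delta}{6k},\qquad J=\Big\lceil\frac{2n(1+\nu)}{\zeta}\Big\rceil,
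\]
\[
\rho_0=\kappa+(1+\beta)\Big(1+\frac\delta2\Big),\qquad \rho_1=\frac{\beta(1+\epsilon)}{2(1-\epsilon)}.
\]
Again $R$ contains each $e$ independently with probability $q_e$.

\begin{algo}[RE-Walk]\leavevmode
\begin{enumerate}
\item Let $A_0=\emptyset$. For $s=0,\dots,J-1$, do the following with $A=A_s$.
\begin{enumerate}
\item For each $W$, estimate $\E[\hat f(A\cup R\cup W)-\hat f(A\cup R)]$ by the average $\hat d_W$ of $\lceil(4nn'/\zeta)^2\rceil$ samples, where $n'$ is the number of sets $W$.
\item Find $y\in\mathcal Y_A$ that maximizes $\sum_W y_W\hat d_W$.
\item Obtain $A_{s+1}$ by the move for $y$ with probability $1/(1+\nu)$, and by a $z$-exchange otherwise.
\end{enumerate}
\item With probability $\rho_0/(\rho_0+\rho_1)$, return $A_s$ for a uniformly random $s<J$. Otherwise return a singleton with the largest $\hat f$-value.
\end{enumerate}
\end{algo}

\section{Theoretical Analysis}\label{sec:analysis}

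\subsection{Guarantee of RE-Growth}

We begin with the main theorem, which improves both terms of \eqref{eq:old}. The constants hidden in its $O(\cdot)$ terms are absolute.

\begin{theorem}\label{thm:growth}
For every fixed $k\ge2$ and all $\epsilon\in[0,1/2]$, each of the following ratios is achieved by a randomized polynomial-time algorithm:
\begin{itemize}
\item[(a)] $\dfrac k2+O(k^{3/4}\log k)+O\Big(\dfrac{\epsilon r}{\sqrt k}\Big)$;
\item[(b)] $\dfrac k2+O(k^{3/4}\log k)+C_k\,\epsilon\sqrt{n\ln n}$, where $C_k=2^{\mathrm{poly}(k)}$.
\end{itemize}
\end{theorem}

Let
\[
\gamma=\lceil k/2+2k/c\rceil+2T+1=k/2+O(k^{3/4}),\qquad K=\gamma t.
\]
The idea of the proof is that round $i$ raises $f(U)$ by about $t$ times the $(Ki)$-th largest marginal value in $O$. Summing over the rounds gives about $\OPT/\gamma$, and almost all of this value stays in $A$. We first collect the tools.

\begin{lemma}\label{lem:balanced}
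A balanced point can be found in polynomial time.
\end{lemma}
\begin{proof}
Start from $z=(1/n,\dots,1/n)\in P$. While some vertex $y$ of $P$ has $\sum_e y_e/z_e>2n$, replace $z$ by $(2nz+y)/(2n+1)$. This multiplies $\prod_e z_e$ by
\[
\Big(1+\frac1{2n}\Big)^{-n}\prod_e\Big(1+\frac{y_e}{2nz_e}\Big)\ge 2\exp(-1/2)>1.2.
\]
The product starts at $n^{-n}$ and never exceeds 1, so there are $O(n\log n)$ iterations.
\end{proof}

\begin{lemma}\label{lem:move}
Suppose that a random move turns $A$ into $A'=(A\setminus Y)\cup W$. If each nonempty $W$ occurs with probability $y_W/n$, and each $a\in A$ lies in $Y$ with probability at most $\kappa/n$, then
\[
n\big(\E f(A')-f(A)\big)\ge\sum_W y_Wf(W\mid A)-\kappa f(A).
\]
This applies to a $y$-exchange with $\kappa=k$.
\end{lemma}
\begin{proof}
We have $f(A')\ge f(A\setminus Y)+f(W\mid A)$, and \eqref{eq:chain} gives $\E f(A\setminus Y)\ge(1-\kappa/n)f(A)$. In a $y$-exchange, matroid $j$ uses a given pair $(e,I)$ with probability $\lambda_{j,I}/n$. For each $I$, at most one $e$ has $\pi(e)=a$. Hence matroid $j$ deletes $a$ with probability at most $1/n$.
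\end{proof}

\begin{lemma}[Huang and Ward~\cite{hw}]\label{lem:rep}
A representative set of size at most $k^{kT}$ can be found in time $k^{kT}\mathrm{poly}(n,k)$.
\end{lemma}
\begin{proof}
We include the argument for our form of the definition. Start a recursion with $S_1=\dots=S_k=Z$. Take a heaviest $e\in E$ outside $\bigcup_j\mathrm{span}_j(S_j)$, if one exists, and put it in $E^*$. For each $j$, recurse with $S_j$ replaced by $S_j+e$, down to depth $k(T-1)$. There are at most $k^{kT}$ calls.

Given $O'$ and $b$ as in Definition~\ref{def:rep}, let $I=Z\cup(O'-b)$. Follow a branch on which $S_j\subseteq\mathrm{span}_j(I)$ for all $j$. Since $b$ lies in no $\mathrm{span}_j(I)$, each call on this branch picks some $e$ with $\omega(e)\ge\omega(b)$. If $e$ lies in no $\mathrm{span}_j(I)$, it is the required element. Otherwise continue with a $j$ for which $e\in\mathrm{span}_j(I)$. Each $S_j$ stays independent, so it grows at most $T-1$ times. Thus we continue at most $k(T-1)$ times.
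\end{proof}

\begin{lemma}[Lemma 2.2 in~\cite{fw}]\label{lem:fw}
For disjoint feasible sets $A$ and $O'$, there are sets $N_b\subseteq A$, $b\in O'$, with three properties. The set $A\cup\{b:N_b=\emptyset\}$ is feasible. For each $a\in A$, the set $(A-a)\cup\{b:N_b=\{a\}\}$ is feasible. Each $a\in A$ lies in at most $k$ of the sets $N_b$.
\end{lemma}

The next two lemmas hold for both rules.

\begin{lemma}\label{lem:groups}
In round $i$, let $O'$ be feasible and disjoint from $A$, with $|O'|\ge(K-t)i$. Then there are $ci$ distinct open slots $a$ and disjoint sets $O_a\subseteq O'$ of size $T$ such that each $(A-a)\cup O_a$ is feasible.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:fw}. If at least $Tci$ elements have $N_b=\emptyset$, divide them among any $ci$ open slots. Call an occupied slot $a$ \emph{large} if at least $T$ elements have $N_b=\{a\}$. If $ci$ open slots are large, we are also done.

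Suppose that neither case holds. At most $k|A|/2\le kti/2$ elements have $|N_b|\ge2$. At most $2ci$ slots are closed or large, and they account for at most $2kci$ elements with $|N_b|=1$. The other slots account for at most $Tti$ such elements. Hence
\[
|O'|<Tci+kti/2+2kci+Tti\le(K-t)i,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:survive}
At the end of Algorithm~\ref{alg:growth}, $\E f(A)\ge\big(1-\frac{2(1+\ln c)}{c}\big)\E f(U)$. The factor is at least $1/2$.
\end{lemma}
\begin{proof}
Given the past, each rule chooses a fixed slot in round $i$ with probability at most $(1+D\eta)/(ci)\le2/(ci)$. An element of block $s$ can be deleted only in rounds $s\le i<cs$. Conditioned on the history up to its insertion, it is therefore deleted with probability at most $\sum_{i=s}^{cs-1}2/(ci)\le2(1+\ln c)/c$. Order $U$ by insertion time. The value $f(e\mid U_{<e})$ is determined when $e$ is inserted, so the claim follows from \eqref{eq:chain}. The last sentence holds because $c\ge16$.
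\end{proof}

Let $U_i$ be the set $U$ at the start of round $i$, so $U_1=B_0$ and $U_{n+1}$ is the final set. For a nonnegative vector $(v_b)_{b\in O}$, let $v_{[j]}$ be its $j$-th largest entry, or 0 if $j>|O|$. Grouping the entries in runs of $K$ gives
\begin{equation}\label{eq:sort}
\sum_{b\in O}v_b\le\sum_{j=1}^K v_{[j]}+K\sum_{i=1}^n v_{[Ki]}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(a)]
Use the plain rule, which takes time $n^{O(t)}$. Let $\epsilon'=2\epsilon/(1-\epsilon)$, $v^i_b=f(b\mid U_i\cup O_{<b})$, $\tau_i=v^i_{[Ki]}$ and $v=v^{n+1}$. Submodularity gives $v_{[Ki]}\le\tau_i$.

Suppose $\tau_i>0$. Then the $Ki$ elements with the largest $v^i_b$ lie outside $U_i$. By Lemma~\ref{lem:groups} and \eqref{eq:chain}, at least $ci$ open slots have a proposal with $f(B\mid U_i)\ge t\tau_i$. So the chosen proposal satisfies $\hat f(U_{i+1})\ge(1-\epsilon)(f(U_i)+t\tau_i)$, which gives
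\[
t\tau_i\le f(U_{i+1})-f(U_i)+\epsilon'f(U_{n+1}).
\]
At most $r/K$ rounds have $\tau_i>0$.

Any $t$ entries of $v$ sum to at most $(1+\epsilon')f(B_0)$. The first sum on the right of \eqref{eq:sort} is thus at most $\min\{\gamma,\lceil r/t\rceil\}(1+\epsilon')f(B_0)$. Altogether,
\[
\OPT\le f(U_{n+1})+\sum_b v_b\le\big(1+\gamma+\epsilon'(1+2r/t)\big)f(U_{n+1}).
\]
Since $t\ge\sqrt k$ and $\epsilon'\le4\epsilon\le2$, Lemma~\ref{lem:survive} completes the proof.
\end{proof}

We turn to the smoothed rule. One of the values tried satisfies $\OPT\le\Lambda\le2\OPT$, and we analyze that run. For the rest of this subsection, $f$ and $\hat f$ denote their minima with $\Lambda$. The new $f$ is monotone and submodular, it is unchanged on feasible sets, and $|\hat f-f|\le\epsilon\Lambda$ everywhere.

Fix a round and the history before it. For a node $h$ of level $\ell<t$, define
\[
d(h,e)=\E_{R,\Gamma_\ell}\,f(e\mid U\cup R\cup\Gamma_\ell\cup H_h),\qquad
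\psi(h,e)=\frac{q_e}{4\theta}\big(\hat d(h,e)-d(h,e)\big)^2.
\]
The AM--GM inequality gives $|\hat d-d|\le\theta/q_e+\psi$. Therefore
\begin{equation}\label{eq:omega}
d(h,e)-2\theta/q_e-\psi(h,e)\le\omega(h,e)\le d(h,e)+\psi(h,e).
\end{equation}
The next lemma bounds the total of $\psi$ independently of the number of slots.

\begin{lemma}\label{lem:error}
There is a random variable $\Psi$ with $\E\Psi\le Dt^2\epsilon^2\Lambda^2/\theta$ such that $\sum_{(h,e)\in\mathcal P}\psi(h,e)\le\Psi$ for every set $\mathcal P$ of pairs in which each element $e$ occurs at most $D$ times.
\end{lemma}
\begin{proof}
Fix the nodes of level $\ell$. Let $x_e$ indicate that $e\in R$, and let $x_h$ indicate that $h$ is taken in $\Gamma_\ell$. Put
\[
\chi_e=x_e/q_e-1,\qquad \chi_h=x_h/\eta-1,\qquad \xi=(\hat f-f)(U\cup R\cup\Gamma_\ell).
\]
The mean of $\hat d(h,e)-d(h,e)$ over the sampling is
\[
\E[\xi\mid x_h=x_e=1]-\E[\xi\mid x_h=1]=\E[\xi\chi_e]+\E[\xi\chi_h\chi_e].
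\]
The variables $\sqrt{q_e}\,\chi_e$ and $\sqrt{\eta q_e}\,\chi_h\chi_e$ are pairwise orthogonal and have second moments at most 1. By Bessel's inequality,
\[
\sum_e q_e\big(\E[\xi\chi_e]\big)^2+\eta\sum_{h,e}q_e\big(\E[\xi\chi_h\chi_e]\big)^2\le\E\xi^2\le\epsilon^2\Lambda^2.
\]
Hence the sum of $q_e(\E[\xi\chi_e])^2+q_e(\E[\xi\chi_h\chi_e])^2$ over the pairs of $\mathcal P$ at level $\ell$ is at most $\max\{D,1/\eta\}\epsilon^2\Lambda^2=Dt\epsilon^2\Lambda^2$.

Let $\phi(h,e)$ be the deviation of $\hat d(h,e)$ from its mean. A square of a sum of three terms is at most three times the sum of their squares. Summing over the $t$ levels, we may therefore take
\[
\Psi=\frac3{4\theta}\Big(Dt^2\epsilon^2\Lambda^2+\sum_{h,e}\phi(h,e)^2\Big).
\]
There are at most $Dtn^2$ pairs, and each has sampling variance at most $\epsilon^2\Lambda^2/n^2$. The bound on $\E\Psi$ follows since $t\ge3$.
\end{proof}

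For the smoothed rule, define
\[
u^i_b=\E_R\,f(b\mid U_i\cup R\cup O_{<b}),\qquad v^i_b=\max\{0,\,u^i_b-3\theta/q_b\},\qquad \tau_i=v^i_{[Ki]}.
\]

\begin{lemma}\label{lem:gain}
Given the history before round $i$,
\[
\E f(U_{i+1})-f(U_i)\ge\Big(1-\frac4c\Big)t\tau_i-\frac{5Dt^3\epsilon^2\Lambda^2}{\theta i}.
\]
\end{lemma}
\begin{proof}
We drop the index $i$ from $U_i$, $u^i_b$, $v^i_b$ and $\tau_i$, and may assume $\tau>0$. Fix the completed trees and the estimates. There are at most $Dti$ edges, so at most $ti$ elements are ever exhausted in this round. Thus at least $(K-t)i$ elements $b\in O$ have $v_b\ge\tau$ and are never exhausted. They lie outside $U$, so Lemma~\ref{lem:groups} gives $ci$ slots $a$ and disjoint sets $O_a$ of such elements. Call these slots \emph{good}.

\emph{Step 1: the effect of the perturbation.} Let $\Gamma$ be the union of independent draws of $\Gamma_0,\dots,\Gamma_{t-1}$, and put $g(S)=\E_{R,\Gamma}f(S\mid U\cup R\cup\Gamma)$. The function $g$ is monotone and submodular, and
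\begin{equation}\label{eq:sandwich}
g(e\mid H_h)\le d(h,e)\le f(e\mid U\cup H_h).
\end{equation}
Let $\lambda_b=u_b-g(b\mid O_{<b})\ge0$, and write $\lambda(S)=\sum_{b\in S}\lambda_b$. Telescoping gives
\begin{equation}\label{eq:lambda}
\lambda(O)=\E f(O\mid U\cup R)-\E f(O\mid U\cup R\cup\Gamma)\le\E f(\Gamma\mid U)\le\eta\sum_h f(H_h\mid U).
\end{equation}

\emph{Step 2: a good tree has a large score.} For a good slot $a$, let $\Psi_a$ be the sum of $\psi$ over the edges of tree $a$, plus its sum over the pairs $(h,b)$ with $b\in O_a$ and $h$ a node of tree $a$ of level less than $t$. Each element labels at most $D$ edges. It also occurs in at most $D$ pairs of the second kind, because the sets $O_a$ are disjoint. By Lemma~\ref{lem:error}, $\sum_a\Psi_a\le2\Psi$.

An edge $(h,e)$ has $\omega\ge\theta/q_e$, so \eqref{eq:omega} gives $d\le3\omega+\psi$ on it. Summing along a path and using \eqref{eq:sandwich}, every node $h$ of tree $a$ satisfies
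\begin{equation}\label{eq:gH}
g(H_h)\le3s_a+\Psi_a.
\end{equation}
Define
\[
X_a=\tau-\frac{\lambda(O_a)+3s_a+\Psi_a}{T-t}-\Psi_a.
\]
We claim that $s_a\ge tX_a$. This is clear if $X_a\le0$, so let $X_a>0$. We descend from the root. At a node $h$ of level $\ell<t$, we maintain a set $O'\subseteq O_a\setminus Z_h$ of size $T-\ell$ such that $Z_h\cup O'$ is feasible. Initially $O'=O_a$. By \eqref{eq:sandwich} and \eqref{eq:chain},
\[
\sum_{b\in O'}d(h,b)\ge g(O')-g(H_h)\ge\sum_{b\in O'}\Big(\tau+\frac{3\theta}{q_b}\Big)-\lambda(O_a)-g(H_h).
\]
Averaging over $O'$ and applying \eqref{eq:gH} and \eqref{eq:omega}, we find $b\in O'$ with $\omega(h,b)\ge\theta/q_b+X_a$. This $b$ is eligible at $h$. By Definition~\ref{def:rep}, there is an edge $(h,e)$ with $\omega(h,e)\ge X_a$ such that $O'-b$ has the required properties at the child. After $t$ steps we reach a node of score at least $tX_a$, which proves the claim.

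Since $t/(T-t)=1/(c-1)$, rearranging the claim gives
\begin{equation}\label{eq:score}
s_a\ge(1-3/c)\,t\tau-\lambda(O_a)-2t\Psi_a.
\end{equation}

\emph{Step 3: the expected gain.} Let $\mathcal B$ be the set of the $ci$ slots with the largest scores. Their total score is at least that of the good slots. By \eqref{eq:omega} and \eqref{eq:sandwich}, $f(B_a\mid U)$ is at least $s_a$ minus the sum of $\psi$ along the path to $B_a$. With Lemma~\ref{lem:error}, \eqref{eq:score} and \eqref{eq:lambda}, this gives
\[
\sum_{a\in\mathcal B}f(B_a\mid U)\ge ci(1-3/c)\,t\tau-\eta\sum_h f(H_h\mid U)-5t\Psi.
\]
Given the trees, the expected gain of the round is
\[
\frac{\alpha}{ci}\sum_{a\in\mathcal B}f(B_a\mid U)+\frac{\eta}{ci}\sum_h f(H_h\mid U)
\]
for some $\alpha\in[1-1/c,1]$. The second sum cancels the loss from \eqref{eq:lambda}. So the gain is at least $(1-4/c)t\tau-5t\Psi/i$. Taking the expectation over the trees proves the lemma.
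\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(b)]
We may raise $\epsilon$ to at least $1/(C_kn)$, since this adds at most 1 to the claimed ratio. By Lemmas~\ref{lem:balanced} and~\ref{lem:rep}, the smoothed rule then takes polynomial time.

Let $v=v^{n+1}$, so that $v_{[Ki]}\le\tau_i$. Since $z$ is balanced, $\sum_{b\in O}1/q_b\le2kn$. Hence
\[
\OPT\le\E_R f(U_{n+1}\cup R)+\sum_b u^{n+1}_b\le f(U_{n+1})+\E f(R)+\sum_b v_b+6\theta kn.
\]
Any $t$ entries of $v$ sum to at most $f(B_0)+2\epsilon\Lambda$, so the $K$ largest sum to at most $\gamma$ times this amount. Apply \eqref{eq:sort}, take expectations, and sum Lemma~\ref{lem:gain} over the rounds. With $\gamma'=\gamma/(1-4/c)$, we obtain
\[
\OPT\le(1+\gamma')\E f(U_{n+1})+\E f(R)+6\theta kn+2\gamma\epsilon\Lambda+\frac{5\gamma'Dt^3\epsilon^2\Lambda^2(1+\ln n)}{\theta}.
\]
By the choice of $\theta$ and $\Lambda\le2\OPT$, the last three terms sum to at most $C'_k\epsilon\sqrt{n\ln n}\cdot\OPT$, for some $C'_k=2^{\mathrm{poly}(k)}$.

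It remains to bound $\E f(R)$. Let $M$ be the largest $f$-value among the sets from which the output is chosen. Let $A_0,\dots,A_n$ be the sets visited by the $z$-exchanges. For any $A$, we have $\sum_e z_ef(e\mid A)\ge k(\E f(R)-f(A))$. So Lemma~\ref{lem:move} gives
\[
n\big(\E f(A_{s+1})-\E f(A_s)\big)\ge k\big(\E f(R)-2\E f(A_s)\big).
\]
Averaging over $s<n$ yields $\E f(R)\le3\E M$. Together with Lemma~\ref{lem:survive}, this shows that
\[
\big(1-C'_k\epsilon\sqrt{n\ln n}\big)\OPT\le\big(k/2+O(k^{3/4}\log k)\big)\E M.
\]
The output has value at least $\frac{1-\epsilon}{1+\epsilon}M\ge M/(1+4\epsilon)$. If $C'_k\epsilon\sqrt{n\ln n}\le1/2$, the theorem follows with $C_k=O(kC'_k)$.

Otherwise, run version (a) of RE-Walk with $\delta=1$ instead. By Theorem~\ref{thm:walk}(a), whose proof does not use the present theorem, its ratio is at most $k+2+20\epsilon\sqrt{kn}$. In this case that is at most $C_k\epsilon\sqrt{n\ln n}$ for a suitable $C_k=O(kC'_k)$.
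\end{proof}

\begin{remark}
For large $k$, both terms of Theorem~\ref{thm:growth}(a) are smaller than those of \eqref{eq:old}. For fixed $k$, the error term of part (b) vanishes whenever $\epsilon=o(1/\sqrt{n\log n})$. The exponent $1/2$ is optimal by Theorem~3 of~\cite{hs}, which excludes a constant ratio for $\epsilon\ge n^{-1/2+\Omega(1)}$ even under a cardinality constraint.
\end{remark}

\subsection{Guarantee of RE-Walk}

The next theorem has explicit constants and is useful for every $k\ge2$.

\begin{theorem}\label{thm:walk}
Let $\epsilon\in[0,1)$ and $\delta\in(0,1]$.
\begin{itemize}
\item[(a)] Version (a) of RE-Walk runs in time $\mathrm{poly}(n,k,1/\delta)$ and has ratio
\[
k+1+\delta+\frac{10\epsilon}{1-\epsilon}\sqrt{\frac{kn}{\delta}}.
\]
\item[(b)] For fixed $k$ and $p$, on instances of density at most $m\le n$, version (b) runs in time $\mathrm{poly}(n,1/\delta)$ and has ratio
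\[
k+\frac1p+\delta+\frac{5\epsilon}{1-\epsilon}\Big(\frac{2km}{\delta}\Big)^p\sqrt n.
\]
\end{itemize}
\end{theorem}

The idea is that $f(A_s)$ rises in expectation for as long as it is below the claimed value. Part (b) uses the exchange result behind \eqref{eq:old}.

\begin{lemma}[From the proof of Lemma 3.1 in~\cite{lsv}; see also~\cite{liu}]\label{lem:lsv}
For feasible $A$ and $O$ and an integer $p\ge1$, there are an integer $M\ge1$ and sets $W_i\subseteq O\setminus A$ and $Y_i\subseteq A\setminus O$ such that $|W_i|\le2p$, $|Y_i|\le2kp$, and each $(A\setminus Y_i)\cup W_i$ is feasible. Each element of $O\setminus A$ lies in exactly $M$ sets $W_i$, and each element of $A\setminus O$ lies in at most $(k-1+1/p)M$ sets $Y_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
The running times follow from Lemma~\ref{lem:balanced} and the choice of parameters. In both versions we show that the ratio is $\kappa+1+\delta+5\epsilon\sigma/(1-\epsilon)$. Fix $A=A_s$, and let
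\[
d_W=\E f(W\mid A\cup R),\qquad \mu=\sum_e q_ef(e\mid A).
\]

There is a point $y^*\in\mathcal Y_A$, supported on subsets of $O\setminus A$, that covers each element of $O\setminus A$ with total weight 1. In version (a), take the indicator vector of $O\setminus A$. In version (b), give weight $1/M$ to each pair of Lemma~\ref{lem:lsv} with $W_i\ne\emptyset$. Applying \eqref{eq:chain} to $f(\cdot\mid A\cup R)$ gives
\begin{equation}\label{eq:ystar}
\sum_W y^*_Wd_W\ge\OPT-\E f(A\cup R)\ge\OPT-f(A)-\mu.
\end{equation}

Next we bound the effect of the oracle error. Let $x_e$ indicate that $e\in R$, and put
\[
\xi=(\hat f-f)(A\cup R),\qquad G_y=\sum_W y_W\Big(\prod_{e\in W}\frac{x_e}{q_e}-1\Big).
\]
Let $\phi_W$ be the deviation of $\hat d_W$ from its mean. For every $y\in\mathcal Y_A$,
\[
\sum_W y_W(\hat d_W-d_W)=\E_R[\xi G_y]+\sum_W y_W\phi_W.
\]
We have $\E_R G_y^2\le\sigma^2$. In version (a), this holds because $\E_R G_y^2\le\sum_e y_e/q_e\le4kn/\delta$. In version (b), all $q_e$ equal $q_0=\delta/(2km)$. The terms of $W$ and $W'$ have covariance $q_0^{-|W\cap W'|}-1\le q_0^{-2p}|W\cap W'|$, so
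\[
\E_R G_y^2\le q_0^{-2p}\sum_e\Big(\sum_{W\ni e}y_W\Big)^2\le nq_0^{-2p}.
\]
Moreover, $f(A\cup R)\le f(A)+\sum_e x_ef(e\mid A)$, and the last sum has second moment at most $\mu^2+\mu f_{\max}\le(\mu+f_{\max}/2)^2$. By Cauchy--Schwarz,
\[
|\E_R[\xi G_y]|\le\epsilon\sigma\big(f(A)+\mu+f_{\max}/2\big).
\]
Each sample has absolute value at most $2n\OPT$, so $\E\sum_W|\phi_W|\le\zeta\OPT/2$.

The chosen $y$ is at least as good as $y^*$ for the weights $\hat d_W$. Also $|y_W-y^*_W|\le1$ and $f(W\mid A)\ge d_W$. With \eqref{eq:ystar}, these facts give
\[
\E\sum_W y_Wf(W\mid A)\ge(1-\zeta/2)\OPT-(1+\beta)\big(f(A)+\mu\big)-\beta f_{\max}/2.
\]
Now apply Lemma~\ref{lem:move} to both kinds of move. The $z$-exchange has relative weight $\nu$, so it contributes $(1+\beta)(\mu-\delta f(A)/2)$. This cancels $\mu$, and we obtain
\[
n(1+\nu)\big(\E f(A_{s+1})-\E f(A_s)\big)\ge(1-\zeta/2)\OPT-\beta f_{\max}/2-\rho_0\E f(A_s).
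\]
The left side averages to at most $\zeta\OPT/2$ over $s<J$. The singleton in the last step has value at least $\frac{1-\epsilon}{1+\epsilon}f_{\max}$. Hence the output $X$ satisfies $(\rho_0+\rho_1)\E f(X)\ge(1-\zeta)\OPT$. Finally,
\[
\rho_0+\rho_1\le\kappa+1+\frac\delta2+\frac{4\epsilon\sigma}{1-\epsilon}\le(1-\zeta)\Big(\kappa+1+\delta+\frac{5\epsilon\sigma}{1-\epsilon}\Big).\qedhere
\]
\end{proof}

\begin{remark}
Consider resettlement with a fixed number of localities, each of capacity $|V|/|L|$. For fixed $p$ and $\delta$, Theorem~\ref{thm:walk}(b) gives $2+1/p+\delta+o(1)$ whenever $\epsilon=o(1/\sqrt{|V|})$. The bound \eqref{eq:old} requires $\epsilon=o(1/|V|)$ for this conclusion.
\end{remark}

For partition matroids, the perturbed solution can be repaired before it is evaluated. The algorithm then needs $\hat f$ only where GSEMO does.

\begin{theorem}\label{thm:feasible}
Suppose that the $k$ matroids are explicitly given partition matroids, and let $\delta\in(0,1]$. There is a randomized algorithm that runs in time $\mathrm{poly}(n,k,1/\delta)$, evaluates $\hat f$ on feasible sets only, and returns a feasible $X$ with
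\[
\E f(X)\ge\frac{1-\delta-4\epsilon\sqrt{kn/\delta}}{k+1}\,\OPT.
\]
\end{theorem}
\begin{proof}
Give each class of each matroid as many \emph{seats} as its capacity. A \emph{copy} of $e$ occupies one seat in each of the $k$ classes that contain $e$. Let $\tilde e$ denote a new copy with independent, uniformly random seats. Two copies \emph{clash} if they share a seat. A collection of copies is evaluated on its underlying set, which is feasible if no two of them clash.

Let $z$ be balanced and $q=\delta z/(2k)$. Let $R$ consist of $x_e$ new copies of each $e$, where the $x_e$ are independent Poisson variables with means $q_e$. For a clash-free collection $A$, let $S(A,R)$ consist of the members of $A$ that clash with no member of $R$, and the members of $R$ that clash with no other member of $R$. This collection is clash-free. Define
\[
\Phi(A)=\E f(S(A,R)),\qquad d_e=\E f(S(A,R+\tilde e))-\Phi(A).
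\]

The algorithm starts from $A=\emptyset$ and makes $\lceil4n/\delta\rceil$ steps. In each step it computes sample averages $\hat d_e$ of the expression for $d_e$, with $\hat f$ in place of $f$. It finds $y\in P$ that maximizes $\sum_e y_e\hat d_e$. With probability $y_e/n$, it then inserts $\tilde e$ into $A$ and deletes the members that clash with it. The output is $S(A,R)$, where $A$ is the state at the start of a uniformly random step.

If $A'$ results from inserting $\tilde e$, then $S(A',R)\supseteq S(A,R+\tilde e)$. So a step raises $\Phi$ by at least $\sum_e y_ed_e/n$ in expectation.

Each seat holds at most $\delta/(2k)$ members of $R$ in expectation. A fixed copy therefore clashes with no member of $R$ with probability at least $1-\delta/2$. Conditioning on this event just removes the clashing copies from the Poisson process, which can only raise marginal values over $A\cup R$ or its parts. We use this observation twice.

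First, order the members of $A$ before those of $R$, and order $R$ by a fixed order on the possible copies. For a Poisson process, the remaining copies as seen from a member of $R$ are again distributed as $R$. So \eqref{eq:chain} and the observation give $\Phi(A)\ge(1-\delta/2)\E f(A\cup R)$.

Second, adding $\tilde b$ to $R$ deletes the members of $S(A,R)$ that clash with $\tilde b$. It also adds $\tilde b$ if that copy clashes with no member of $R$. The copies $\tilde b$ with $b\in O$ occupy each seat at most once in expectation. By \eqref{eq:chain}, their expected deletion losses sum to at most $k\Phi(A)$. Therefore
\[
\sum_{b\in O}d_b\ge(1-\delta/2)\big(\OPT-\E f(A\cup R)\big)-k\Phi(A)\ge(1-\delta/2)\OPT-(k+1)\Phi(A).
\]

Let $\xi(R)=(\hat f-f)(S(A,R))$, so that $|\xi|\le\epsilon\OPT$. The Poisson identity $\E[x_e\xi(R)]=q_e\E\xi(R+\tilde e)$ shows that $\hat d_e-d_e$ has mean $\E[\xi\cdot(x_e/q_e-1)]$. For every $y\in P$, the variable $\sum_e y_e(x_e/q_e-1)$ has second moment at most $4kn/\delta$. So the bias of $\sum_e y_e\hat d_e$ is at most $2\epsilon\sqrt{kn/\delta}\,\OPT$ in absolute value. Polynomially many samples make the expected total sampling deviation at most $\delta\OPT/4$. Comparing $y$ with $\mathbf 1_O$, the next state $A'$ satisfies
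\[
n\big(\E\Phi(A')-\Phi(A)\big)\ge\big(1-3\delta/4-4\epsilon\sqrt{kn/\delta}\big)\OPT-(k+1)\Phi(A).
\]
Since $0\le\Phi\le\OPT$, averaging over the steps proves the theorem.
\end{proof}

\subsection{Optimality of the Error Term}

For $\epsilon\le1/2$, the better of the greedy algorithm~\cite{golz} and RE-Walk has ratio $O(k+\epsilon\min\{r,\sqrt{kn}\})$. We now show that no polynomial factor can be saved.

\begin{theorem}\label{thm:hard}
Fix rationals $0<a_1\le a_2\le1$, $a_3\ge0$ and $0<\delta<1$. Consider instances with $n$ elements, at most $k=n^{a_1}$ partition matroids, feasible sets of size at most $r=n^{a_2}$, and $\epsilon=n^{-a_3}/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio
\[
n^{-\delta}\big(k+\epsilon\min\{r,\sqrt{kn}\}\big)
\]
on all such instances with $n$ sufficiently large.
\end{theorem}

The proof hides a random set in the objective, as in~\cite{hs}, and places a hard independent set instance in the constraints. We use Zuckerman's theorem~\cite{zuckerman}: for every $\delta'>0$, it is NP-hard to approximate the maximum independent set of an $m$-vertex graph within a factor $m^{1-\delta'}$.

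\begin{proof}
Suppose that such an algorithm exists. Let $G$ be a graph on the vertex set $\mathbb Z_m$, with $m$ large and independence number $\alpha$. Set $n=\lceil m^{1/a_1}\rceil$, so that $m\le k\le2m$. Let $s=\lfloor\min\{r,\sqrt{mn}\}/m\rfloor\ge1$. Then
\[
ms\le r,\qquad ms^2\le n,\qquad \min\{r,\sqrt{kn}\}\le3ms.
\]

\emph{The constraints.} The elements are the triples $(v,i,j)\in\mathbb Z_m\times[s]\times[s]$; call $i$ the \emph{layer} and $j$ the \emph{label}. We pad to $n$ elements with loops, which the objective ignores. For each $x\in\mathbb Z_m$, the edges $uv$ of $G$ with $u+v=x$ form a matching. This matching defines a partition matroid with unit capacities. Its classes are $\{u,v\}\times\{i\}\times[s]$ for matched pairs and $\{v\}\times\{i\}\times[s]$ for unmatched vertices. A set is feasible in these $m$ matroids exactly when it picks an independent set of $G$ in each layer, with one label per vertex. Such a set has size at most $ms\le r$.

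\emph{The objective.} Let $\ell=\lceil\ln^2n\rceil$ and $\lambda=\epsilon s/(2\ell)$. Let $H$ contain each triple independently with probability $1/s$. For $S\ne\emptyset$, define
\[
f(S)=|S|+s+\lambda|S\cap H|,\qquad f_0(S)=|S|+s+\lambda|S|/s,
\]
and let both functions vanish on $\emptyset$. Both are monotone and submodular. Call $S$ \emph{typical} if $|f(S)-f_0(S)|\le\epsilon(|S|+s)$. By Bernstein's inequality, a fixed set $S$ satisfies
\[
\big||S\cap H|-|S|/s\big|\le\sqrt{2\ell|S|/s}+\ell\le2\ell(|S|+s)/s
\]
with probability at least $1-2\exp(-\ell)$, and it is then typical. Let $\hat f=f_0$ on typical sets and $\hat f=f$ elsewhere. This is a valid oracle for $f$.

Each vertex has a label in $H$ in a given layer with probability at least $1/2$. Hence $\E_H\OPT\ge\alpha s(1+\lambda)/2$. The assumed ratio is at most $n^{-\delta}(2m+3\epsilon ms)\le6\ell m(1+\lambda)n^{-\delta}$. So the output of the algorithm on $\hat f$ has expected value at least $\alpha sn^\delta/(12\ell m)$.

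\emph{The simulation.} Run the algorithm on the explicit function $f_0$, and let $X$ be its output. This run is independent of $H$. With probability $1-n^{-\omega(1)}$, all its queries and $X$ are typical. In that case it coincides with the run on $\hat f$, and $f(X)\le2(|X|+s)$. Since $f$ is polynomially bounded,
\[
2\,\E(|X|+s)+o(1)\ge\frac{\alpha sn^\delta}{12\ell m}.
\]
Take the largest layer of $X$, or one vertex if $X$ is empty. This gives an independent set of $G$ of size $I\ge\max\{1,|X|/s\}$. For large $m$,
\[
\E I\ge\frac{\alpha n^\delta}{60\ell m}\ge\frac{2\alpha}{m^{1-\delta/2}}.
\]
As $1\le I\le m$, we have $I\ge\E I/2$ with probability at least $1/(2m)$. The best of $O(m)$ runs is therefore an $m^{1-\delta/2}$-approximation with probability at least $2/3$. By Zuckerman's theorem, $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have improved both terms of the guarantee $k+\frac1p+\frac{2\epsilon r}{1-\epsilon}$ of~\cite{liu}. For fixed $k$, the ratio $k/2+o(k)$ holds under adversarial errors of order almost $n^{-1/2}$. When $k$ grows polynomially with $n$, the best polynomial-time ratio is $k+\epsilon\min\{r,\sqrt{kn}\}$ up to subpolynomial factors, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

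Three questions remain open. The first is whether the leading term can reach the threshold $k/4$ of~\cite{settling} under such errors. The second is whether one algorithm can combine the leading term $k/2+o(k)$ with the error term $O(\epsilon\sqrt{kn})$. The third is whether Theorem~\ref{thm:feasible} extends from partition matroids to general matroids.

\end{document}
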